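# Iterated Harmonic Weighting for Sample-Optimal Redundancy Correction in Naive Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence-weighted naive Bayes discounts each feature according to its squared within-class correlations with the others. We ask how many observations are needed to find the best such weights when the number $d$ of features is large and their dependence is arbitrary. A weighting $w$ is scored by the effective number $M(w)$ of independent features it retains, which governs the classification error under a random signal. Let $M_*$ be the best attainable score. We show that the harmonic rule of Touza et al. (2026), damped and iterated on fresh batches, turns $n$ observations into weights satisfying

$$M(\hat w)^{-1/4}\le M_*^{-1/4}+O\Big(\sqrt{\log(ed/M_*)/n}\Big).$$

This holds for Gaussian or bounded features and needs no knowledge of $M_*$. A lower bound for all estimators matches it in the high-dimensional regime, logarithm included. Recovering $M$ effective features to a small relative error $\varepsilon\ge\sqrt{M/d}$ therefore takes $\Theta(\varepsilon^{-2}\sqrt M\log(ed/M))$ observations, against order $\varepsilon^{-2}M\log d$ from entrywise estimation of the correlations. At fixed accuracy, order $\sqrt d$ observations suffice for every correlation matrix. The Kendall and Spearman versions require only continuous marginals.

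**Keywords:** naive Bayes, feature weighting, effective dimension, minimax rate, multiplicative updates, U-statistics

## 1 Introduction

Weighted naive Bayes (NB) replaces the usual product of marginal likelihoods by

$$P(Y=c\mid X)\propto \pi_c\prod_{i=1}^d p(X_i\mid c)^{w_i},\tag{1}$$

so that redundant features can be counted less than once. Touza et al. (2026) compute the exponents from a within-class dependence matrix $D$ by the harmonic rule

$$w_i\propto\frac1{1+\gamma\sum_{j\ne i}D_{ij}^2},\tag{2}$$

and rescale them to sum to an effective dimension. Their sampling theory keeps $d$ fixed and lets $n$ grow. NB is most attractive in the opposite regime, where the sample is too small to estimate a correlation matrix. Can double counting still be corrected there, and how small can the sample be?

A first calculation is discouraging. Correlations of order $M^{-1/2}$ can reduce any number of features to about $M$ effective ones, and detecting one such correlation takes order $M$ observations. This suggests that $n$ observations can support only about $n$ effective features. We prove that the correct number is $n^2$, up to a logarithmic factor that we determine.

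### Our proposal

Rule (2) with $\gamma=1$ is the first step, started from plain NB, of the iteration

$$w_i\leftarrow\frac{w_i}{w_i+\sum_{j\ne i}D_{ij}^2w_j}.\tag{3}$$

We continue this iteration, with three design choices.

1. **Only weighted row sums are estimated.** Each round needs $d$ numbers. A small batch estimates them without bias, even when it says almost nothing about any single $D_{ij}$.
2. **The update stays harmonic.** Large row sums have noisy estimates, but dividing by them cancels much of that noise.
3. **The correction strength rises gradually.** Weak corrections need small batches, so the cost of the initial rounds is a geometric series.

### Contributions

- **A criterion.** We identify the effective dimension that controls the error of (1) under a random signal (Proposition 1). Rule (2) can miss its optimum by a factor of order $\sqrt d$, whatever $\gamma$ is used (Proposition 2).
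- **An upper bound.** The iterated rule attains the rate in the abstract and returns a lower confidence bound on its own effective dimension (Theorems 1 and 2). It extends to unknown marginals (Corollary 2).
- **A matching lower bound.** No estimator does better, even for Gaussian features with one common factor (Theorem 3 and Corollary 1). The quadratic gain disappears if the features only have bounded fourth moments (Proposition 3).

### Organisation

Earlier work is discussed in Section 2, and the problem is set out in Section 3. Section 4 gives the procedure and Section 5 the proofs. Sections 6 and 7 cover scope and open questions.

## 2 Related Work

### Feature-weighted naive Bayes

Bickel and Levina (2004) showed that ignoring dependence can be better than estimating it when $d$ exceeds $n$. Discriminative schemes fit the exponents to the labels (Zaidi et al. 2013). We follow Touza et al. (2026) in deriving them from within-class dependence. Berriaud and Wattenhofer (2025) study weights that resist duplication when the geometry is known. To our knowledge, the minimax cost of learning redundancy weights has not been determined before.

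### Effective dimension

Our criterion is the participation ratio of the reweighted correlation matrix. It is also the order-two diversity of Leinster and Cobbold (2012), with squared correlation as the similarity, and Leinster and Meckes (2016) study its maximisation. Related quadratic programs appear in feature selection (Rodriguez-Lujan et al. 2010) and frame scaling (Chen et al. 2015). We claim no novelty for the criterion itself.

### Estimation from few samples

For one *fixed* weighting, the participation ratio can be estimated by U-statistics from far fewer than $d$ observations (Chen and Qin 2010; Kong and Valiant 2017; Chun et al. 2025). We use the same statistics, and show that *optimising* over all weightings is also possible at the square-root scale.

The closest uniform result we know is due to Fengler and Jung (2019). They prove a restricted isometry property for centred self Khatri–Rao products up to sparsity of order $n^2/\log^2(ed/n^2)$. It requires independent columns, which here means independent features. We obtain a comparable scaling for the optimisation problem under arbitrary dependence, without proving or using an isometry.

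### Multiplicative updates

With exact inputs, (3) is the algorithm of Daube-Witherspoon and Muehllehner (1986), also familiar from Lee and Seung (2001). We borrow the standard quadratic majorisation for that update. We also borrow the idea of tracking relative entropy together with the objective (Eggermont 1990; Allen-Zhu and Orecchia 2015). Diakonikolas et al. (2022) give fast multiplicative approximations for nonnegative least squares with nonnegative data. These methods have exact access to the matrix. Our additions are the noise bound of Lemma 2 and the schedule that makes the total sample size optimal.

## 3 Background and Problem Formulation

### Setting and notation

Let $x\in\mathbb R^d$ be the vector of standardised features within a class, and let $R=\mathbb E xx^\top$. We observe $n$ independent copies of $x$. Put $Z_{ij}=R_{ij}^2$, so that $Z_{ij}=D_{ij}^2$ off the diagonal. For nonzero $w\ge0$ define

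$$|w|=\sum_iw_i,\qquad Q(w)=w^\top Zw,\qquad M(w)=\frac{|w|^2}{Q(w)},\qquad M_*=\max_wM(w).$$

Write $R=U^\top U$, where $U$ has full row rank and columns $u_i$. Set $W=\operatorname{diag}(w)$ and $S_w=UWU^\top$. Then

$$Q(w)=\|S_w\|_F^2,\qquad (Zw)_i=u_i^\top S_wu_i.\tag{4}$$

The matrix $Z$ is positive semidefinite and has nonnegative entries. Uncorrelated features give $M_*=d$, and duplicating any feature leaves $M_*$ unchanged. For independent features and their copies, $M_*$ agrees with the dimension of Li and Ji (2005) used by Touza et al. In general the two differ.

The letters $c,C$ denote positive absolute constants.

**Assumption 1.** For a known $K\ge1$, all $i$ and all $v\in\mathbb R^d$,

$$\mathbb E\big[x_i^2\langle v,x\rangle^2\big]\le K\,v^\top Rv.$$

This holds whenever $|x_i|\le\sqrt K$ for all $i$, with no condition on the dependence. It holds for every centred Gaussian vector with $K=3$, by Cauchy–Schwarz.

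### The entrywise barrier

Suppose every correlation is estimated to within $\eta\asymp\sqrt{\log d/n}$. By Minkowski's inequality, the plug-in value of $M(w)^{-1/2}$ is then within $\eta$ of the truth for all $w$. Its optimiser satisfies

$$M(\hat w)^{-1/2}\le M_*^{-1/2}+2\eta.$$

This guarantees near-optimal weights only when $n\gtrsim M_*\log d$. Our aim is to replace the exponent $1/2$ by $1/4$.

## 4 The Iterated Harmonic Framework

### Stage 1: estimating weighted redundancy

Given $w$ and a fresh batch $x^{(1)},\dots,x^{(b)}$ with $b\ge2$, estimate $g_i=(Zw)_i$ by

$$\hat g_i=\frac1{b(b-1)}\sum_{k\ne l}x_i^{(k)}x_i^{(l)}\sum_jw_jx_j^{(k)}x_j^{(l)}.\tag{5}$$

### Stage 2: a damped harmonic round

Fix a batch factor $B\ge2$. A *round of strength* $\gamma\ge1$ draws $b=\lceil B\sqrt\gamma\rceil$ new observations and sets

$$w_i^+=\frac{w_i}{a_i},\qquad a_i=\max\Big\{\frac14,\ \frac{1+|w|+\gamma\hat g_i}2\Big\}.\tag{6}$$

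The term $|w|$ controls the total mass. The floor protects against negative values of $\hat g_i$.

### Stage 3: raising the strength and averaging

**Algorithm 1** (parameters $\gamma\ge1$, $B$, $T$)

1. Start from $w=\mathbf 1/d$ and put $J=\lfloor\log_{4/3}\gamma\rfloor$.
2. For $j=J,J-1,\dots,0$, perform one round of strength $(3/4)^j\gamma$.
3. Perform $T$ further rounds of strength $\gamma$.
4. Return the average $\bar w$ of the $T$ vectors from which the rounds of step 3 started.

Step 2 uses at most $15B\sqrt\gamma$ observations, so the total is at most $17TB\sqrt\gamma$.

### Stage 4: adaptive selection

We run Algorithm 1 for the guesses $d,d/2,d/4,\dots$ of $M_*$. Held-out data give a lower confidence bound on the effective dimension of each output. We keep the output with the largest bound $\hat M$ and rescale it to total mass $\hat M$. The parameters are specified in the proof of Theorem 2.

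### Computational complexity

All $d$ statistics (5) follow from one weighted $b\times b$ Gram matrix, so a round costs $O(b^2d)$ operations. At fixed confidence the whole procedure costs $O(n^2d\log(ed))$. The dependence matrix is never formed.

## 5 Theoretical Analysis

We first explain what $M(w)$ measures. Let $Y=\pm1$ be equiprobable, and let $X\mid Y\sim\mathcal N(Y\delta/2,R)$. Draw the signal as $\delta\sim\mathcal N(0,\tau^2R)$, a prior in the style of Zellner (1986) under which duplicates receive the same signal. With the true marginals, the log-odds of (1) are $\Lambda_w=\delta^\top WX$. The Bayes log-odds are $\Lambda^*=\delta^\top R^+X$. Given $\delta$, the error of (1) is $\Phi(-\operatorname{sep}(w)/2)$, where

$$\operatorname{sep}(w)=\frac{\delta^\top W\delta}{\sqrt{\delta^\top WRW\delta}}.$$

**Proposition 1. Meaning of the effective dimension.**

*(i) For $0<t<1/6$, with probability at least $1-6t$,*

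$$t^3\le\frac{\operatorname{sep}(w)}{\tau\sqrt{M(w)}}\le t^{-3}.$$

*Along any sequence of problems, the mean error therefore tends to $0$ exactly when $\tau^2M(w)\to\infty$.*

*(ii) Among positive multiples of $w$, the quantity $\mathbb E\operatorname{Var}(\Lambda_w-\Lambda^*\mid Y,\delta)$ is smallest when $|w|=M(w)$. It then equals $\tau^2(\operatorname{rank}R-M(w))$.*

*Proof.* Write $\delta=\tau U^\top\zeta$ with $\zeta$ standard normal. The ratio in (i) is $F_1/\sqrt{F_2}$, where $F_k=\zeta^\top S_w^k\zeta/\operatorname{tr}S_w^k$. Each $F_k$ has the law of $\sum_l\lambda_l\zeta_l^2$ for some probability vector $\lambda$. Hence $\mathbb P(F_k>1/t)\le t$, and

$$\mathbb P(F_k<t^2)\le\sqrt e\;\mathbb Ee^{-F_k/(2t^2)}=\sqrt e\prod_l(1+\lambda_l/t^2)^{-1/2}\le2t.$$

This gives (i). The quantity in (ii) equals $\tau^2\|S_w-I\|_F^2=\tau^2(\operatorname{rank}R-2|w|+Q(w))$. Minimising over the scale of $w$ completes the proof. ∎

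The minimiser of $Q(w)-2|w|$ over $w\ge0$ has $(Zw)_i=1$ on its support, so the optimal weights are a fixed point of (3). A single step can remain far from them.

**Proposition 2. One harmonic step is not enough.** *For $d=k+k^2$ there is a correlation matrix with $M_*\ge k$ for which (2) gives $M(w)\le4$ for every $\gamma\ge0$.*

*Proof.* Take $k$ independent features and $k^2$ copies of their normalised sum. The off-diagonal row sums of $Z$ are $k$ in the first group and $k^2$ in the second. The groups receive masses proportional to $k/(1+\gamma k)$ and $k^2/(1+\gamma k^2)$. The copies thus hold at least half the mass, and $Q(w)\ge|w|^2/4$. Uniform weights on the first group give $M(w)=k$. ∎

We prove the upper bounds under the weaker normalisation $\frac12\le Z_{ii}\le1$, without assuming that $x$ is centred. Corollary 2 needs this extra room. Fix an optimal probability vector $p$ and write $q=Q(p)=1/M_*$. Since $\|p\|_2^2\le2q$, Jensen's inequality gives

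$$1\le M(w)\le M_*\le2d,\qquad\sum_ip_i\log(dp_i)\le\log(2d/M_*).\tag{7}$$

**Lemma 1. Variance of the row sums.** *Under Assumption 1, $\mathbb E\hat g_i=g_i$ and*

$$\operatorname{Var}\hat g_i\le\frac{4K}b\sqrt{Q(w)}\,g_i+\frac{4K^2}{b^2}Q(w).$$

*Proof.* The statistic (5) is a U-statistic with kernel $h=x_ix_i'\,x^\top Wx'$, whose mean is $g_i$. By Hoeffding (1948), its variance is

$$\frac{4(b-2)\zeta_1+2\zeta_2}{b(b-1)}\le\frac{4\zeta_1}b+\frac{4\zeta_2}{b^2},\qquad \zeta_1=\operatorname{Var}\mathbb E[h\mid x],\quad\zeta_2=\operatorname{Var}h.$$

We have $\mathbb E[h\mid x]=x_i\langle WRe_i,x\rangle$. Assumption 1 and (4) give

$$\zeta_1\le K\,u_i^\top S_w^2u_i\le K\|S_w\|_{\rm op}\,g_i\le K\sqrt{Q(w)}\,g_i.$$

For $\zeta_2$, apply Assumption 1 first to $x$. Then write $WRW$ as a sum of matrices $vv^\top$ and apply it to $x'$:

$$\zeta_2\le K\,\mathbb E\big[x_i'^2\,x'^\top WRWx'\big]\le K^2\operatorname{tr}(WRWR)=K^2Q(w).\qquad∎$$

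Put $A=\gamma Z+\mathbf 1\mathbf 1^\top$. For $w>0$ and $0\le s\le2$, define the potential

$$\Psi_{s,\gamma}(w)=s\sum_ip_i\log\frac{p_i}{w_i}+\frac12w^\top Aw.$$

The sum is at least $1-|w|$, so

$$\Psi_{s,\gamma}(w)\ge s(1-|w|)+\tfrac12|w|^2\ge s-\tfrac12s^2\ge0.\tag{8}$$

The next lemma is the main step. Batches of size $B\sqrt\gamma$ produce an error proportional to $\gamma(Q+q)$, however redundant the current weights are.

**Lemma 2. Progress in one round.** *Suppose Assumption 1 holds and $\theta:=64K/B\le1$. For $0<s\le1$, a round of strength $\gamma$ started at $w>0$ satisfies*

$$\mathbb E\Psi_{s,\gamma}(w^+)\le\Psi_{s,\gamma}(w)-\tfrac12\langle Aw-\mathbf 1,\,w-sp\rangle+\theta\gamma\big(Q(w)+q\big).$$

*Proof.* Write $Q=Q(w)$ and $\sigma=1+|w|$, and set

$$\bar a_i=\frac{1+(Aw)_i}2=\frac{\sigma+\gamma g_i}2,\qquad\xi_i=\frac\gamma2(\hat g_i-g_i),\qquad v_i=\mathbb E\xi_i^2.$$

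Then $\bar a_i\ge\frac12$ and $a_i=\max\{\frac14,\bar a_i+\xi_i\}$. In particular $|a_i-\bar a_i|\le|\xi_i|$.

*The entropy term.* With $t=\bar a_i-\frac14\ge\bar a_i/2$, we have $a_i=\bar a_i+\xi_i+(-\xi_i-t)_+$. The inequality $(y-t)_+\le y^2/(4t)$ gives

$$\bar a_i\le\mathbb Ea_i\le\bar a_i+\frac{v_i}{2\bar a_i},\qquad\mathbb E\log a_i\le\bar a_i-1+\frac{v_i}{2\bar a_i}.\tag{9}$$

*The quadratic term.* The matrix $A$ is symmetric with nonnegative entries, and $2/(a_ia_j)\le a_i^{-2}+a_j^{-2}$. Therefore

$$(w^+)^\top Aw^+\le\sum_iw_i\frac{2\bar a_i-1}{a_i^2}.$$

We use the identity

$$\frac1{a^2}=\frac1{\bar a^2}-\frac{2(a-\bar a)}{\bar a^3}+\frac{(a-\bar a)^2}{\bar a^2}\Big(\frac1{a^2}+\frac2{a\bar a}\Big).$$

The last bracket is at most $32$, and $\mathbb Ea_i\ge\bar a_i$. Hence $\mathbb Ea_i^{-2}\le(1+32v_i)/\bar a_i^2$. Since $0\le(2\bar a-1)/\bar a^2\le\min\{1,2/\bar a\}$,

$$\mathbb E(w^+)^\top Aw^+\le|w|+64\sum_i\frac{w_iv_i}{\bar a_i}.\tag{10}$$

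Combining (9) and (10),

$$\mathbb E\Psi_{s,\gamma}(w^+)-\Psi_{s,\gamma}(w)\le-\tfrac12\langle Aw-\mathbf 1,w-sp\rangle+32\sum_i(w_i+p_i)\frac{v_i}{\bar a_i}.$$

*The noise term.* Let $\eta=K/B\le\frac14$. Lemma 1 gives $v_i\le\eta\gamma^{3/2}\sqrt Q\,g_i+\eta^2\gamma Q$. We divide the first summand using $\bar a_i\ge\sqrt{\sigma\gamma g_i}$ and the second using $\bar a_i\ge\sigma/2$. As $\sum_i(w_i+p_i)=\sigma$, Cauchy–Schwarz yields

$$\sum_i(w_i+p_i)\frac{v_i}{\bar a_i}\le\eta\gamma\sqrt{Q/\sigma}\sum_i(w_i+p_i)\sqrt{g_i}+2\eta^2\gamma Q\le\eta\gamma\sqrt{Q\,(Q+p^\top Zw)}+2\eta^2\gamma Q.$$

Positive semidefiniteness gives $p^\top Zw\le(Q+q)/2$. The right side is therefore at most $2\eta\gamma(Q+q)$, and multiplying by $32$ proves the lemma. ∎

**Theorem 1. Guarantee for Algorithm 1.** *Suppose Assumption 1 holds. Let $1\le\gamma\le M_*$, $0<\varepsilon\le1$ and $L_0\ge\log(2ed/M_*)$. Take $B=2^{17}K/\varepsilon$ and $T=\lceil2^{17}L_0/\varepsilon\rceil$. Then Algorithm 1 uses at most $C_1KL_0\sqrt\gamma/\varepsilon^2$ observations, where $C_1$ is absolute, and with probability at least $9/10$,*

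$$\frac1{M(\bar w)}\le\frac1{M_*}+\frac\varepsilon\gamma.$$

*Proof.* The sample count follows from Section 4. Note that $\theta=\varepsilon/2048\le\frac18$, $\gamma q\le1$ and $L_0\ge1$.

*Rising strength.* In a round of strength $\gamma'$, with the corresponding matrix $A$,

$$\langle Aw-\mathbf 1,w-p\rangle=\gamma'\big(Q(w)-p^\top Zw\big)+(|w|-1)^2\ge\tfrac12\gamma'\big(Q(w)-q\big).$$

Lemma 2 with $s=1$ gives

$$\mathbb E\Psi_{1,\gamma'}(w^+)\le\Psi_{1,\gamma'}(w)-\tfrac18\gamma'Q(w)+\tfrac38\gamma'q=\Psi_{1,3\gamma'/4}(w)+\tfrac38\gamma'q.$$

These inequalities telescope over step 2. The first strength is below $4/3$, so by (7) the initial potential on the right is at most $L_0$. The strengths sum to at most $4\gamma$. The vector $w^{(1)}$ entering step 3 thus satisfies

$$\mathbb E\Psi_{1,\gamma}(w^{(1)})\le L_0+\tfrac32\le3L_0.$$

*Constant strength.* Now take $s=1/(1+\gamma q)$. Since $\Psi_{s,\gamma}+\Psi_{2-s,\gamma}=2\Psi_{1,\gamma}$, inequality (8) gives $\mathbb E\Psi_{s,\gamma}(w^{(1)})\le6L_0$.

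Let $f(w)=\frac12w^\top Aw-|w|$. This function is convex, with gradient $Aw-\mathbf 1$, and $f(sp)=-s/2$. Put $\Delta(w)=f(w)+s/2$. Minimising $f$ along the ray through $w$ shows that

$$2\Delta(w)\ge\frac1{1+\gamma q}-\frac1{1+\gamma/M(w)}\ge0.\tag{11}$$

Convexity gives $\langle Aw-\mathbf 1,w-sp\rangle\ge\Delta(w)$. Also $\gamma Q(w)=2f(w)+2|w|-|w|^2\le2\Delta(w)+1$. Lemma 2 now implies

$$\mathbb E\Psi_{s,\gamma}(w^+)\le\Psi_{s,\gamma}(w)-\tfrac14\Delta(w)+2\theta.$$

Sum over the $T$ rounds, and use (8) and the convexity of $\Delta$:

$$\mathbb E\Delta(\bar w)\le\frac{24L_0}T+8\theta\le\frac\varepsilon{120}.$$

By Markov's inequality, $\Delta(\bar w)\le\varepsilon/12$ with probability at least $9/10$. On that event, (11) and $1+\gamma q\le2$ give $1+\gamma/M(\bar w)\le3$. Clearing denominators in (11) then gives $\gamma(1/M(\bar w)-q)\le\varepsilon$. ∎

**Theorem 2. Adaptive fourth-root law.** *Suppose Assumption 1 holds and $0<\alpha\le\frac12$. Using only the $n$ observations, $K$ and $\alpha$, Stage 4 returns $\hat w$ and $\hat M$ such that, with probability at least $1-\alpha$,*

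$$M_*^{-1/4}\le M(\hat w)^{-1/4}\le\hat M^{-1/4}\le M_*^{-1/4}+C\sqrt{\frac{K\log(ed/M_*)\log(1/\alpha)}n}.$$

*Proof. Candidates.* Let $G=\lceil\log(2/\alpha)\rceil$. Form $G$ disjoint training parts of size $n_0=\lfloor n/(2G)\rfloor$ and hold out the rest. If $n_0=0$, uniform weights and $\hat M=1$ satisfy the claim. Otherwise, for $0\le j\le\lceil\log_2d\rceil$, set

$$M_j=\max\{1,d2^{-j}\},\qquad L_j=j+2,\qquad t_j=\sqrt{C_1KL_j/n_0},\qquad\nu_j=\max\{M_j^{-1/4},t_j\}.$$

On each part, run Algorithm 1 as in Theorem 1 with $\gamma=\nu_j^{-4}$, $\varepsilon=t_j/\nu_j$ and $L_0=L_j$. This uses at most $n_0$ observations. If $t_j\ge1$, take uniform weights instead.

Let $\mu=M_*^{-1/4}$, and let $j$ be the first index with $M_j\le M_*$. Then $M_j\ge M_*/2$ and $\log(2ed/M_*)\le L_j\le C\log(ed/M_*)$. By Theorem 1, with probability at least $1-10^{-G}\ge1-\alpha/2$, some candidate with this index satisfies

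$$\frac1{M(w)}\le\mu^4+t_j\nu_j^3\le\mu^4+2t_j\mu^3+t_j^4\le(\mu+t_j)^4.\tag{12}$$

When $t_j\ge1$, this holds trivially.

*Validation.* Condition on the training data. Normalise a candidate to $|w|=1$, and put $y=Q(w)^{1/4}\le1$. On a held-out batch of size $b$, compute $\hat Q=\sum_iw_i\hat g_i$ and $\hat y=\max\{\hat Q,0\}^{1/4}$. With $r=\sqrt{K/b}$, Lemma 1 and Jensen's inequality give $\operatorname{Var}\hat Q\le4r^2y^6+4r^4y^4$. By Chebyshev's inequality, with probability at least $3/4$,

$$|\hat y-y|\max\{y,\hat y\}^3\le|\hat y^4-y^4|\le4ry^3+4r^2y^2.$$

Whether or not $\max\{y,\hat y\}\ge r$, it follows that $|\hat y-y|\le8r$.

For a candidate of index $j$, let $V_j$ be the least odd integer above $8\log(2^{j+2}G/\alpha)$. Use $V_j$ disjoint batches of size $b=\lfloor n/(2V_j)\rfloor$, and define

$$\tilde y=\min\{1,\ \operatorname{median}(\hat y)+8r\}.$$

Set $\tilde y=1$ if $b<2$. By Hoeffding's inequality, the median is more than $8r$ from $y$ with probability at most $e^{-V_j/8}$. These probabilities sum to at most $\alpha/2$ over all candidates. Outside that event, every candidate satisfies

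$$y\le\tilde y\le y+C\sqrt{KL_j\log(1/\alpha)/n}.$$

Select the candidate with the smallest $\tilde y$ and put $\hat M=\tilde y^{-4}$. Comparison with the candidate in (12) completes the proof. ∎

The lower bound hides a small fraction of less redundant features among others that load slightly more heavily on a common factor.

**Theorem 3. Minimax lower bound.** *There are absolute constants $c,C$ with the following property. Let $M\ge2$, $d\ge CM$, $L=\log(ed/M)$ and*

$$\log(ed)\le n\le c\,dL/\sqrt M.$$

*For every estimator $\hat w$, possibly randomised, there is a centred Gaussian law with unit variances and $M_*\ge M$ under which, with probability at least $9/10$,*

$$M(\hat w)^{-1/4}\ge M^{-1/4}+c\sqrt{L/n}.$$

*Proof.* Put

$$\mu=M^{-1/4},\qquad\omega=\sqrt{M/d},\qquad\lambda=\log(1/\omega),\qquad h=c_1\sqrt{\lambda/n},$$

where $c_1\le1/20$ is a small absolute constant. Then $h\le c_1$. Taking $C$ large makes $\omega$ small and $\lambda\ge L/3$.

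*The prior.* Let $x_i=\rho_iV+\sqrt{1-\rho_i^2}\,E_i$, where $V,E_1,\dots,E_d$ are independent standard normals. Declare each feature *good* independently with probability $\omega$, and *bad* otherwise. Good features have $\rho_i=a$, and bad ones have $|\rho_i|=a+h$. There are two cases.

- Case A: $h\ge4\mu$. Take $a=0$, and give the bad loadings independent uniform signs.
- Case B: $h<4\mu$. Take $a=\mu(1-2\omega)$, with all loadings positive.

In both cases $|\rho_i|\le0.9$ and

$$a+h/2\ge\mu+h/4.\tag{13}$$

In Case B this requires $h\ge8\omega\mu$, which follows from the upper bound on $n$ once $c\le c_1^2/192$.

For a probability vector $w$,

$$Q(w)=\Big(\sum_iw_i\rho_i^2\Big)^2+\sum_iw_i^2(1-\rho_i^4).\tag{14}$$

The number of good features has mean $M/\omega$. By Chebyshev's inequality it is at least $M/(2\omega)$, except with probability at most $2\omega$. Uniform weights on the good features then give $Q\le a^4+2\omega/M\le1/M$, so $M_*\ge M$.

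*Few features can be recognised.* Reveal the $n$ values of $V$ to the estimator. Given these values, the data columns, each paired with its type, are independent. Let $r_i$ be the likelihood ratio of good to bad for column $i$. Call $i$ *exposed* if $r_i>\omega^{-1/2}$, and let $N$ be the number of exposed features. Write $\phi_\rho$ for the standard bivariate normal density with correlation $\rho$.

In Case A, the arithmetic–geometric mean inequality gives

$$r_i\le\prod_{t=1}^n\frac{\phi_0}{\sqrt{\phi_h\phi_{-h}}}\big(V^{(t)},x_i^{(t)}\big)\le\exp\Big(h^2\sum_t\big[(V^{(t)})^2+(x_i^{(t)})^2\big]\Big).$$

A $\chi_n^2$ variable exceeds $10n$ with probability at most $e^{-2n}$. Since $n\ge\log(ed)$, with probability at least $1-1/d$ all the ratios are at most $e^{20c_1^2\lambda}\le\omega^{-1/2}$. Then $N=0$.

In Case B, rotating each pair $(V,x_i)$ by $45^\circ$ gives independent coordinates with variances $1\pm\rho_i$. For centred normal densities $f_1,f_0$ whose variances have ratio $z$ near $1$,

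$$\int(f_1/f_0)^kf_0=z^{-(k-1)/2}\big(k-(k-1)z\big)^{-1/2}=1+O\big((z-1)^2\big),\qquad k=6,7.$$

Here $|z-1|\le10h$. The value $k=6$ gives the sixth moment of $r_i$ for a bad feature, and $k=7$ gives it for a good one. In either case $\mathbb Er_i^6\le e^{O(nh^2)}\le\omega^{-1/2}$ if $c_1$ is small enough. Markov's inequality gives $\mathbb EN\le d\omega^{5/2}=M\sqrt\omega$. Thus $N\le M/768$ with probability $1-O(\sqrt\omega)$.

*The cost to the estimator.* Normalise $|\hat w|=1$. An unexposed feature is good with posterior probability at most $\omega r_i/(1-\omega)\le2\sqrt\omega$. The expected mass of $\hat w$ on unexposed good features is therefore at most $2\sqrt\omega$. With probability $1-O(\sqrt\omega)$, this mass is at most $1/4$.

Assume that all the events above hold. If the bad features carry mass at least $1/2$, then (14) and (13) give

$$Q(\hat w)^{1/4}\ge\sum_i\hat w_i|\rho_i|\ge a+h/2\ge\mu+h/4.$$

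Otherwise the exposed features carry mass at least $1/4$, which is possible only in Case B. Since $1-\rho_i^4\ge1/3$,

$$Q(\hat w)\ge\tfrac13\|\hat w\|_2^2\ge\frac1{48N}\ge\frac{16}M,$$

and again $Q(\hat w)^{1/4}\ge2\mu\ge\mu+h/4$.

For large $C$, the events have joint probability at least $9/10$ under the prior. Some fixed choice of loadings therefore has $M_*\ge M$ and yields the conclusion with probability at least $9/10$. ∎

**Corollary 1. Sample complexity and the classification threshold.** *Consider Gaussian features with $M_*\ge M\ge2$, and let $L=\log(ed/M)$.*

*(i) There is an absolute $\varepsilon_0>0$ such that, for $\sqrt{M/d}\le\varepsilon\le\varepsilon_0$, the least sample size that guarantees $M(\hat w)\ge(1-\varepsilon)M$ with probability $9/10$ is*

$$\Theta\big(\varepsilon^{-2}\sqrt M\log(ed/M)\big).$$

*(ii) For fixed $\varepsilon\le\varepsilon_0$ and $d\to\infty$, guaranteeing $M(\hat w)\ge(1-\varepsilon)M_*$ with probability $9/10$ for every correlation matrix takes $\Theta(\sqrt d)$ observations.*

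*(iii) In the model of Proposition 1, let the weights be learned from $n$ copies of $x$ independent of $\delta$ and of the test point. Along any sequence satisfying the conditions of Theorem 3, the worst-case mean error can tend to zero if and only if*

$$\tau^2\min\{M,\ n^2/L^2\}\to\infty.$$

*Proof.* The upper bound in (i) is Theorem 2. For the lower bound, take $n=\lfloor c'\varepsilon^{-2}\sqrt ML\rfloor$, choosing first $c'$ and then $\varepsilon_0$ small. The conditions of Theorem 3 hold, because $\varepsilon^2\ge M/d$ and $\log(ed)\le2\sqrt ML$. That theorem gives $M(\hat w)\le(1+\varepsilon)^{-4}M<(1-\varepsilon)M$.

For (ii), use $\sqrt{M_*}\log(ed/M_*)\le2\sqrt d$ in Theorem 2, and take $M=\varepsilon^2d$ in (i).

For (iii), Theorem 2 gives $M(\hat w)\ge c\min\{M,n^2/L^2\}/\log^2(1/\alpha)$ with probability $1-\alpha$. Let $\alpha\to0$ slowly and apply Proposition 1(i). Conversely, Theorem 3 forces $M(\hat w)\le C\min\{M,n^2/L^2\}$ with probability $9/10$. Proposition 1(i) then keeps the error away from zero along any subsequence on which the displayed quantity is bounded. ∎

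**Corollary 2. Unknown marginals.** *Suppose we observe $n$ copies of a within-class feature vector $X$ with unknown continuous marginals. There are weights satisfying, with probability at least $9/10$,*

$$M(\hat w)^{-1/4}\le M_*^{-1/4}+C\sqrt{L/n}$$

*in each of the following cases:*

- *$R$ is the Kendall matrix of $X$ and $L=\log(ed/M_*)$;*
- *$R$ is the Spearman matrix of $X$ and $L=\log(ed)$;*
- *$X$ is Gaussian, $R$ is its Pearson matrix and $L=\log(ed)$.*

*Proof.* For Kendall's measure, pair the observations and take $x_i=\operatorname{sgn}(X_i-X_i')$. Theorem 2 applies with $K=1$.

The other cases use a stability property. For a probability vector $w$, the number $Q(w)^{1/4}$ is the Schatten 4-norm of the map $e_i\mapsto\sqrt{w_i}\,x_i$ from $\mathbb R^d$ to $L^2$. This norm is at most the Hilbert–Schmidt norm. By the triangle inequality, replacing $x$ by $\tilde x$ changes every $M(w)^{-1/4}$ by at most $\max_i\|x_i-\tilde x_i\|_{L^2}$.

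For Spearman's measure, $x_i=\sqrt3(2F_i(X_i)-1)$. Estimate the $F_i$ from $n'=\lfloor n/2\rfloor$ observations, and let $\hat x_i$ be the plug-in version. Massart's (1990) inequality states that $\mathbb P(\|\hat F_i-F_i\|_\infty>t)\le2e^{-2n't^2}$. With probability $19/20$, conditionally on these observations, we therefore have

$$\max_i\|\hat x_i-x_i\|_{L^2}\le\eta:=C\sqrt{\log(ed)/n}.$$

In the Gaussian case take $x_i=(X_i-X_i')/(\sqrt2\sigma_i)$ and estimate the $\sigma_i$ from half the sample. The chi-square tail bound gives the same inequality when $\eta\le1/20$.

If $\eta>1/20$, the corollary is trivial. Otherwise put $\tilde x=\hat x/(1+\eta)$. Then $\|\tilde x_i-x_i\|_{L^2}\le2\eta$ and $\frac12\le(\mathbb E\tilde x_i^2)^2\le1$, and $\tilde x$ satisfies Assumption 1 with $K=3$. Apply Theorem 2 to $\tilde x$ on the remaining observations with $\alpha=1/20$, and use stability twice. ∎

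**Proposition 3. Fourth moments alone do not suffice.** *Let $M$ be an integer with $1\le M\le d/40$. For every $n$ and every estimator, there is a centred law with $\mathbb Ex_i^2=1$, $\mathbb Ex_i^4\le2$ and $M_*\ge M$ under which $M(\hat w)\le80n$ with probability at least $9/10$.*

*Proof.* Choose $M$ good features uniformly at random, and let $\beta=1/(20n)$. With probability $\beta$ an observation is exceptional. All its coordinates then have modulus $\beta^{-1/4}$, the good ones have independent uniform signs, and the others share one further uniform sign. In an ordinary observation, all coordinates have modulus $(1+\sqrt\beta)^{-1/2}$ and independent uniform signs.

The moment conditions hold. The good features are uncorrelated, so $M_*\ge M$, while $Z_{ij}\ge\beta$ for any two of the others. With probability at least $19/20$ no observation is exceptional, and the sample is then independent of the good set. Given this, Markov's inequality shows that the good set receives more than half the mass with probability at most $1/20$. Otherwise $Q(\hat w)\ge\beta|\hat w|^2/4$. Averaging over the good set completes the proof. ∎

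## 6 Discussion

### What the results support

Correcting redundancy is much cheaper than estimating the dependence that causes it. In the range of Theorem 3, the effective dimension that $n$ observations can guarantee is of order $\min\{M,\ n^2/\log^2(ed/M)\}$. At the threshold sample size, the sampling error of one correlation is about $M^{-1/4}$, up to a logarithm. This is far larger than the correlations of order $M^{-1/2}$ whose combined effect the weights correct.

### Limitations

*Constants.* The constants are large and have not been optimised, and we report no experiments.

*Criterion.* The link between $M(w)$ and classification error assumes the random-signal Gaussian model with known marginals. Weights that also use the realised class means are outside Corollary 1(iii).

*Range.* The upper bound holds for all $n$, but we prove it optimal only under the conditions of Theorem 3. For Spearman's measure, and for Pearson's with unknown variances, the logarithm we obtain is $\log(ed)$ rather than $\log(ed/M_*)$.

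## 7 Conclusion

The harmonic rule is the first step of an iteration whose target is the best redundancy weighting. With damping, a rising correction strength and fresh batches, that iteration learns the weighting from a sample of order $\sqrt{M_*}\log(ed/M_*)$, which is optimal at fixed accuracy when $M_*$ is at most a small fraction of $d$.

Two questions remain open. One is the minimax rate beyond the range of Theorem 3. The other is whether the same iteration can follow a changing dependence structure with a delay of the same square-root order.
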